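# On the Limits of Optimism in Constrained Online Convex Optimization: Gradient Variation at the Played Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Guo and Liu bound the regret in constrained online convex optimization (COCO) by a gradient variation $V_T$ measured only at the played points. We determine the minimax regret of deterministic first-order learners under this measure. Consider 1-Lipschitz, $L$-smooth convex losses in the unit ball of $\mathbb R^d$, known constraints, and a budget $V_T\le V$ with $1\le V\le T$. Let $M=\min\{L,\sqrt T\}$, allowing $L=\infty$.

1. With one gradient per round, taken at the played point, the minimax regret for $d\ge5$ is $\Theta\big(\sqrt V+\sqrt{dV\log(1+M^2/(dV))}\big)$.
2. With the second gradient needed to evaluate $V_T$, it is $\Theta(\sqrt V+\min\{M,\sqrt d\})$. No fixed number of further queries improves this order.

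We also obtain anytime regret $\mathcal O(\sqrt{V_t+d})$ and, under Slater's condition, horizon-independent violation, using only first-order information and no smoothness of losses or constraints. Our algorithms optimize over martingales, and we do not claim that they are computationally efficient.

## 1 Introduction

In COCO, a learner picks $x_t$ from a convex set $\mathcal X_0$ and then suffers a convex loss $f_t(x_t)$. It competes with the best fixed point satisfying $\boldsymbol g(x)\le\boldsymbol 0$, while keeping its own cumulative violation small. When the losses change slowly, optimistic methods improve on the worst-case regret $\sqrt T$. The usual measure of change [Chiang *et al.*, 2012; Qiu *et al.*, 2023] is

$$V_T^{\max}=\sum_{t=1}^T\max_{x\in\mathcal X_0}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

Optimistic-COCO [Zhang *et al.*, 2025] replaces it with the smaller quantity

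$$V_T=\sum_{t=1}^T\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|^2. \tag{1}$$

One additional gradient per round, $\nabla f_{t-1}(x_t)$, makes (1) observable, and the algorithm uses it to set its learning rates. It attains regret $\mathcal O(\sqrt{V_t})$ and constant violation. The constants depend on the smoothness of the losses, so the guarantee deteriorates as the losses approach nonsmooth ones. This leads to our question:

*How much regret can a first-order learner avoid when the gradients are stable only where it plays, and what is the additional gradient worth?*

We answer it up to constant factors for deterministic learners. Table 1 summarizes the results.

- **Lower bounds:** For any fixed number of queries per round, regret of order $\min\{L,\sqrt d,\sqrt T\}$ can be forced with $V_T\le1$. No fixed loss can force this linear dependence on $L$. Without the additional gradient, and for $d\ge5$, the dimension multiplies the variation and a logarithm appears.
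- **Algorithm design:** The additional gradient is a second tangent of $f_{t-1}$. We exploit it by following a regularized leader over martingales, rewarded for their quadratic variation. Two instances of this method match the two lower bounds. The two-gradient instance also handles constraints observed only at the played points.
- **Separation:** Take $L=\infty$. For $d=V=\sqrt T$, the minimax regret is $\Theta(\sqrt T)$ without the additional gradient and $\Theta(T^{1/4})$ with it. For $d=5$ and $V=1$, the two rates are $\Theta(\sqrt{\log T})$ and $\Theta(1)$.

| Result | Loss gradients per round | Regret | Violation |
|---|---|---|---|
| [Chiang *et al.*, 2012] | $\mathcal O(1)$ | $\mathcal O(\sqrt{V_T^{\max}}+L)$ | none (projection) |
| [Zhang *et al.*, 2025] | 2 | $\mathcal O(\sqrt{V_t})$, smoothness in the constants | $\mathcal O(1/\delta)$ |
| Theorem 1(a), $d\ge5$ | 1 | $\Theta\big(\sqrt V+\sqrt{dV\log(1+\frac{M^2}{dV})}\big)$ | none (known $\boldsymbol g$) |
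| Theorem 1(b) | fixed $q\ge2$ | $\Theta(\sqrt V+\min\{M,\sqrt d\})$ | none (known $\boldsymbol g$) |
| Theorem 2, no smoothness | 2 | $\mathcal O(\sqrt{V_t+d})$ | $\mathcal O(\sqrt d\log\frac2\delta)$ |

Table 1: Here $M=\min\{L,\sqrt T\}$ and $\delta$ is the Slater constant. The $\Theta$ bounds are for deterministic learners.

### 1.1 Related Work

**Gradient variation:** Optimistic methods [Chiang *et al.*, 2012; Rakhlin and Sridharan, 2013] give regret $\mathcal O(\sqrt V+M)$, and linear losses give the lower bound $\Omega(\sqrt V)$. [Yang *et al.*, 2014] measure variation along auxiliary iterates. They also observe that offline lower bounds make smoothness necessary for dimension-free guarantees. Later work treats Hölder smoothness [Zhao *et al.*, 2025] and variation at the comparator [Zhao *et al.*, 2026]. None of these upper bounds improves on $\sqrt T$ for general Lipschitz losses.

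**Dimension-dependent regret:** For online inverse optimization, [Cai *et al.*, 2026] obtain regret $\mathcal O(d)$ with a trace potential, and [Sakaue, 2026; Gupta *et al.*, 2026] obtain the optimal $\mathcal O(\sqrt d)$. The associated cutting-plane game covers a fixed convex loss, so our $\sqrt d$ term is known in that case. A trace-square-root potential also appears in [Cosson *et al.*, 2026]. Our log-determinant term comes from the analysis of [Hazan *et al.*, 2007]. Designing online algorithms from martingale inequalities follows [Foster *et al.*, 2018].

**COCO:** Long-term constraints were introduced by [Mahdavi *et al.*, 2012]. Constant violation under Slater's condition is due to [Yu and Neely, 2020], and [Qiu *et al.*, 2023] combine it with variation regret. We borrow the exponential multiplier of [Sinha and Vaze, 2024], which [Lekeufack and Jordan, 2024] use with optimism.

## 2 Constrained Online Convex Optimization

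Norms are Euclidean and $y_+=\max\{y,0\}$. Let $\mathcal X=\{x\in\mathcal X_0:\boldsymbol g(x)\le\boldsymbol 0\}$. Regret and violation are

$$\mathcal R(t)=\max_{u\in\mathcal X}\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big),\qquad \mathcal V(t)=\max_i\sum_{s\le t}g_i(x_s).$$

**Assumption 1.** *$\mathcal X_0$ is a compact convex subset of the unit ball of $\mathbb R^d$.*

**Assumption 2.** *Each $f_t$ is convex and differentiable. On $\mathcal X_0$, its gradient has norm at most 1 and is $L$-Lipschitz. The value $L=\infty$ imposes no Lipschitz condition on the gradient.*

**Assumption 3.** *The functions $g_1,\dots,g_m$ are convex and differentiable, $\|\nabla g_i\|\le1$ on $\mathcal X_0$, and $\mathcal X\neq\emptyset$.*

**Assumption 4.** *Some $\hat x\in\mathcal X_0$ satisfies $\max_i g_i(\hat x)\le-\delta$, where $0<\delta\le1$.*

Assumption 4 is used only for the violation bound in Theorem 2. Set $f_0\equiv0$ and $c_0=0$, and write

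$$c_t=\nabla f_t(x_t),\qquad e_t=c_t-\nabla f_{t-1}(x_t),\qquad b_t=\nabla f_{t-1}(x_t)-c_{t-1}.$$

Thus $c_t-c_{t-1}=e_t+b_t$, where $e_t$ comes from the change of loss and $b_t$ from the learner's move. We have $b_1=0$ and $V_t=\sum_{s\le t}\|e_s\|^2$.

All learners are deterministic.

- A *1-query learner* observes only the value and gradient of $f_t$ at $x_t$.
- For $q\ge2$, a *$q$-query learner* also observes those of $f_{t-1}$ at $x_t$. After each round it may make $q-2$ adaptive value-and-gradient queries to any past or current loss, at any points of $\mathcal X_0$.

Optimistic-COCO is a 2-query learner. A learner that reads the whole function $f_t$ is outside this model.

Let $\mathcal R_q^*$ be the minimax value of $\mathcal R(T)$ over loss sequences whose realized variation satisfies $V_T\le V$, for the worst pair $(\mathcal X_0,\boldsymbol g)$. In this definition the $q$-query learner knows $\mathcal X_0,\boldsymbol g,T,V,L$ and plays in $\mathcal X$. Our lower bounds use the unit ball and $\boldsymbol g\equiv-1$, so they hold however much violation is permitted.

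## 3 Martingale-COCO

The starting point is that two tangents give a better lower model of a loss than one.

**Lemma 1.** *For every $u\in\mathcal X_0$,*

$$\sum_{s\le t}\big(f_s(x_s)-f_s(u)\big)\le-\sum_{s\le t}\big(\langle c_s,u-x_s\rangle+\langle b_s,u-x_s\rangle_+\big).$$

*Proof.* For $s\ge2$, the tangents of $f_{s-1}$ at $x_s$ and $x_{s-1}$ give

$$\begin{aligned}f_{s-1}(u)&\ge f_{s-1}(x_s)+\langle c_{s-1}+b_s,u-x_s\rangle\\&\ge f_{s-1}(x_{s-1})+\langle c_{s-1},u-x_{s-1}\rangle+\langle b_s,u-x_s\rangle .\end{aligned}$$

The bound also holds without its last term, so that term can be replaced by its positive part. Sum over $s$, using the ordinary tangent for $f_t$. □

The positive-part terms vanish at the played point. To benefit from them, the algorithm maintains a random point around its decision.

Let $\mathcal M$ be the set of $\mathcal X_0$-valued martingales $Z$ of finite length, on finite probability spaces, with deterministic start $Z_0$. Write $Z_\infty$ for the final value and

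$$[Z]=\sum_{j\ge1}(Z_j-Z_{j-1})(Z_j-Z_{j-1})^\top .$$

Orthogonality of increments gives $\mathbb E\operatorname{tr}[Z]\le1$. By concavity, for $\tau>0$,

$$\mathbb E\operatorname{tr}\big([Z]^{1/2}\big)\le\sqrt d,\qquad \mathbb E\log\det\Big(I+\frac{[Z]}{\tau^2}\Big)\le d\log\Big(1+\frac1{d\tau^2}\Big). \tag{2}$$

For a continuous function $\Psi$ and $\mu,\kappa,\nu\ge0$, define

$$J(Z)=\mathbb E\Psi(Z_\infty)+\frac\mu2\|Z_0\|^2-\kappa\,\mathbb E\operatorname{tr}\big([Z]^{1/2}\big)-\nu\,\mathbb E\log\det\Big(I+\frac{[Z]}{\tau^2}\Big). \tag{3}$$

By (2), $J$ is bounded below, so it has an $\varepsilon$-minimizer for every $\varepsilon>0$. Since $\mathbb EZ_\infty=Z_0$, adding a linear function of $Z_0$ preserves the form (3).

Let $\bar g=\max_i g_i$. Let $\ell_t$ be the tangent at $x_t$ of the first constraint attaining $\bar g(x_t)$.

---

**Algorithm 1** Martingale-COCO

**Initialization:** $\Psi_0=0$, $Q_0=0$, $k=0$.

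**for** $t=1,2,\dots$ **do**

1. Set $\mu_t=\sqrt{4+V_{t-1}}$ and $\lambda_t=\exp\big(Q_{t-1}/(4000\sqrt d)\big)$. Let $J_{t-1}$ be (3) with $(\Psi,\mu,\kappa,\nu)=(\Psi_{t-1},\mu_t,1500\lambda_t,0)$.
2. **Repayment round**, if $k+1\le\sqrt d(\lambda_t-1)$: play the next decision of the auxiliary copy described below. Increase $k$ by one and leave $\Psi,Q$ unchanged.
3. **Main round**, otherwise: play $x_t=Z_0$, where
$$Z\text{ is a }2^{-t}\text{-minimizer of }J_{t-1}(Z)+\langle c_{t-1},Z_0\rangle\text{ over }\mathcal M. \tag{4}$$
Set $Q_t=Q_{t-1}+\bar g(x_t)_+$ and
$$\Psi_t(u)=\Psi_{t-1}(u)+\langle c_t,u-x_t\rangle+\langle b_t,u-x_t\rangle_++2\lambda_t\ell_t(u)_+ .$$

**end for**

---

The auxiliary copy runs Algorithm 1 with the fixed loss $\bar g$ and the constraint function $-1$. It advances only in repayment rounds and uses $\nabla\ell_t$ as its gradient. This is legitimate because the analysis of Algorithm 1 needs only subgradient inequalities. The copy's queue stays at zero, so it has no repayment rounds of its own.

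## 4 Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, let $1\le V\le T$, and put $M=\min\{L,\sqrt T\}$.*

*(a) For $d\ge5$, with absolute constants,*
$$\mathcal R_1^*=\Theta\Big(\sqrt V+\sqrt{dV\log\big(1+M^2/(dV)\big)}\Big).$$
*The upper bound holds for every $d$.*

*(b) For every $d$ and $q\ge2$, with constants depending only on $q$,*
$$\mathcal R_q^*=\Theta\big(\sqrt V+\min\{M,\sqrt d\}\big).$$

When $d\ge M^2$, the familiar rate $\sqrt V+M$ is therefore optimal for the variation (1). For $d\ll M^2$ and $V\ll M^2$, two gradients suffice to beat it. The next theorem gives this improvement without prior knowledge of the environment.

**Theorem 2.** *Under Assumptions 1–3, including $L=\infty$, Algorithm 1 satisfies for every $t$*
$$\mathcal R(t)\le3\sqrt{V_t}+1600\sqrt d .$$
*Under Assumption 4 it also satisfies*
$$\mathcal V(t)\le4000\sqrt d\,\log(4000/\delta).$$
*It is a 2-query learner, evaluates the constraints and their gradients only at played points, and does not use $T$, $V_T$, $L$ or $\delta$.*

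We prove the upper bounds here and the lower bounds in Section 5.

### Proof of Theorem 2

We use the weak-type inequality of [Burkholder, 1973, Theorem 3.1]. For a real martingale $Y_0,\dots,Y_k$ with $S^2=Y_0^2+\sum_{j\ge1}(Y_j-Y_{j-1})^2$, it states that

$$y\,\mathbb P(S>y)\le3\,\mathbb E|Y_k|\quad\text{for all }y>0. \tag{5}$$

For $\eta>0$, let $H_\eta(y)=\min_z\{(y-z)_++\eta z^2\}$. This convex function equals $0$ for $y\le0$, equals $\eta y^2$ for $0\le y\le1/(2\eta)$, and is at least $y/2$ beyond that. The following stability lemma drives all our upper bounds.

**Lemma 2.** *Let $Z$ be an $\varepsilon$-minimizer of (3), let $Z'\in\mathcal M$, and put $x=Z_0$ and $x'=Z'_0$. There are $G_1,G_2\ge0$ such that*

$$J(Z')\ge J(Z)-2\varepsilon+\tfrac\mu4\|x'-x\|^2+\kappa G_1+\nu G_2 . \tag{6}$$

*Moreover, for all $a\in\mathbb R^d$ and $\eta>0$, the variable $Y=\langle a,Z'_\infty-x\rangle$ satisfies*

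$$\mathbb E[Y+Y_+]+500\|a\|G_1\ge0, \tag{7}$$

$$\mathbb E[Y+H_\eta(Y)]+500\|a\|G_1+500\,G_2/\eta\ge-\eta\tau^2\|a\|^2. \tag{8}$$

*Proof.* Put $v=(x'-x)/2$, $A=[Z']$ and $A'=A+vv^\top$. Define

$$G_1=\mathbb E\big[\operatorname{tr}A'^{1/2}-\operatorname{tr}A^{1/2}\big],\qquad G_2=\mathbb E\log\frac{\det(A'+\tau^2I)}{\det(A+\tau^2I)} .$$

Let $Z''$ start at $(x+x')/2$, jump to $x$ or $x'$ by a fair coin, and then follow $Z$ or $Z'$. Pad the shorter branch with constant steps. The jump adds $vv^\top$ to the quadratic variation on both branches. Discarding the nonnegative gain on the branch of $Z$,

$$2J(Z'')\le J(Z)+J(Z')-\tfrac\mu4\|x'-x\|^2-\kappa G_1-\nu G_2 .$$

Since $J(Z'')\ge J(Z)-\varepsilon$, this proves (6).

Inequalities (7) and (8) are immediate if $\mathbb EY\ge0$. So let $\mathbb EY=-\Delta<0$, $p=\mathbb EY_+$ and $\sigma=\mathbb E|Y|=\Delta+2p$. Note that $\langle a,v\rangle^2=\Delta^2/4$. Concavity and Cauchy–Schwarz give

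$$\operatorname{tr}A'^{1/2}-\operatorname{tr}A^{1/2}\ge\tfrac12v^\top A'^{-1/2}v\ge\frac{\langle a,v\rangle^2}{2\|a\|\sqrt{a^\top A'a}},$$

$$\log\frac{\det(A'+\tau^2I)}{\det(A+\tau^2I)}\ge v^\top(A'+\tau^2I)^{-1}v\ge\frac{\langle a,v\rangle^2}{a^\top A'a+\tau^2\|a\|^2}.$$

If $A'$ is singular, add a small multiple of $I$ to both matrices in the first line and take the limit.

Apply (5) to $Y_j=\langle a,Z'_j-x\rangle$. Since $a^\top A'a\le S^2$, we have $a^\top A'a\le36\sigma^2$ with probability at least $1/2$. Hence

$$\|a\|G_1\ge\frac{\Delta^2}{96\sigma},\qquad G_2\ge\frac{\Delta^2}{8(36\sigma^2+\tau^2\|a\|^2)} .$$

If $p\le2\Delta$, then $\sigma\le5\Delta$ and $500\|a\|G_1\ge\Delta$, which proves both claims.

If $p>2\Delta$, then (7) is immediate. Jensen's inequality gives $\mathbb EH_\eta(Y)=\mathbb EH_\eta(Y_+)\ge H_\eta(p)$. When $p>1/(2\eta)$, this is at least $p/2>\Delta$, and (8) follows. Otherwise $H_\eta(p)=\eta p^2$. Put $P=p^2+\tau^2\|a\|^2$. From $\sigma\le5p/2$ we get $G_2\ge\Delta^2/(1800P)$. The AM–GM inequality now gives $\eta P+500G_2/\eta\ge\Delta$, which proves (8). □

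#### Regret Analysis

Let $\Phi_t=\inf J_t$. Fix a main round $t$, put $h_t=\bar g(x_t)_+\le2$, and take any $Z'\in\mathcal M$ with start $x'$. Applying (6) to the objective in (4) gives

$$J_{t-1}(Z')+\langle c_{t-1},x'-x_t\rangle\ge\Phi_{t-1}-2^{1-t}+\tfrac{\mu_t}4\|x'-x_t\|^2+1500\lambda_tG_1. \tag{9}$$

Since $c_t=c_{t-1}+e_t+b_t$, the increment $\mathbb E(\Psi_t-\Psi_{t-1})(Z'_\infty)$ equals $\langle c_{t-1},x'-x_t\rangle$ plus three terms.

- The first is $\langle e_t,x'-x_t\rangle\ge-\|e_t\|^2/\mu_t-\frac{\mu_t}4\|x'-x_t\|^2$.
- The second is $\mathbb E[Y+Y_+]$ for $a=b_t$. It is at least $-1000G_1$ by (7).
- The third is $2\lambda_t\mathbb E\ell_t(Z'_\infty)_+\ge\lambda_th_t-500\lambda_tG_1$. This is trivial if $h_t=0$. Otherwise it follows from $2(h_t+y)_+\ge h_t+y+y_+$ and (7) with $a=\nabla\ell_t$.

Because $\lambda_t\ge1$, the last term of (9) absorbs both multiples of $G_1$. Increasing $\mu$ cannot lower $J$, and (2) bounds the effect of increasing $\kappa$. Therefore

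$$\Phi_t\ge\Phi_{t-1}-2^{1-t}-\frac{\|e_t\|^2}{\mu_t}+\lambda_th_t-1500\sqrt d\,(\lambda_{t+1}-\lambda_t).$$

The inequality $\exp(y)-1\le2y$ on $[0,1]$ gives $\lambda_th_t\ge2000\sqrt d\,(\lambda_{t+1}-\lambda_t)$. In a repayment round, $\lambda$ is unchanged and $\Phi_t\ge\Phi_{t-1}$.

We now sum over rounds. By (2), $\Phi_0\ge-1500\sqrt d$. Since $\mu_s^2\ge V_s$, we have $\sum_{s\le t}\|e_s\|^2/\mu_s\le2\sqrt{V_t}$. The constant martingale at $u$ gives $\Phi_t\le\Psi_t(u)+\mu_{t+1}/2$. Together these yield

$$-\Psi_t(u)\le3+\tfrac52\sqrt{V_t}+2000\sqrt d-500\sqrt d\,\lambda_{t+1}.$$

Let $k_t$ be the number of repayment rounds up to $t$, so that $k_t\le\sqrt d\,\lambda_{t+1}$. For $u\in\mathcal X$, every $\ell_s(u)_+$ vanishes. Each repayment round contributes at most 2 to the bound in Lemma 1. Hence

$$\mathcal R(t)\le\max_{u\in\mathcal X}\big(-\Psi_t(u)\big)+2k_t\le3\sqrt{V_t}+1600\sqrt d .$$

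#### Constraint Violation

The auxiliary copy has variation at most 1. Its regret bound against $\hat x$ shows that the repayment rounds contribute at most $1603\sqrt d-\delta k_t$ to $\sum_{s\le t}\bar g(x_s)$. The main rounds contribute at most $Q_t$.

Let $s\le t$ be the last main round, which exists because round 1 is a main round. Then $Q_t\le4000\sqrt d\log\lambda_s+2$ and $k_t>\sqrt d(\lambda_s-1)-1$. Thus

$$\mathcal V(t)\le\sqrt d\,\big(4000\log\lambda_s-\delta\lambda_s+1607\big)\le4000\sqrt d\,\log(4000/\delta),$$

where the last step maximizes over $\lambda_s$. □

### Proof of the Upper Bounds in Theorem 1

The constraints are now known, so we replace $\mathcal X_0$ by $\mathcal X$. Put $a_t=c_t-c_{t-1}$ and $D=\sum_{t=2}^T\|x_t-x_{t-1}\|^2$. Then

$$\sum_t\|a_t\|^2\le4T,\qquad\text{and}\qquad\sum_t\|a_t\|^2\le2V+2L^2D\ \text{ if }L<\infty. \tag{10}$$

**One query, $M^2\ge dV$.** Let $\Lambda=\log(1+M^2/(dV))$, and fix

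$$\eta=\sqrt{d\Lambda/V},\quad\tau^2=V/M^2\le1,\quad\mu=16\eta V,\quad\kappa=1000,\quad\nu=500/\eta .$$

Use rule (4) in every round, with $J_t$ built from

$$\Psi_t(u)=\sum_{s\le t}\Big(\langle c_s,u-x_s\rangle+H_\eta\big(\langle a_s,u-x_s\rangle\big)\Big).$$

This requires only the gradients $c_s$. Taking $z=\langle e_s,u-x_s\rangle$ in the definition of $H_\eta$ gives

$$H_\eta(\langle a_s,u-x_s\rangle)\le\langle b_s,u-x_s\rangle_++4\eta\|e_s\|^2 .$$

By Lemma 1, the regret against $u$ is at most $-\Psi_T(u)+4\eta V$.

Let $Z^t$ be the martingale chosen in round $t$. Let $U^t$ be a $2^{-t-1}$-minimizer of $J_t$, with start $y_t$. Lemma 2 gives

$$\begin{aligned}J_t(U^t)&\ge J_{t-1}(Z^t)-2^{1-t}+\tfrac\mu4\|y_t-x_t\|^2-\eta\tau^2\|a_t\|^2,\\ J_{t-1}(Z^t)&\ge J_{t-1}(U^{t-1})-2^{1-t}+\tfrac\mu4\|x_t-y_{t-1}\|^2 .\end{aligned} \tag{11}$$

The first line uses (6) for the objective in (4), together with (8) for $a=a_t$. The second uses (6) for $J_{t-1}$.

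Sum (11), bound $J_0$ by (2), and use $J_T(U^T)\le\Psi_T(u)+\mu/2+1$. We obtain

$$-\Psi_T(u)\le5+\frac\mu2+1000\sqrt d+\frac{500d\Lambda}\eta+\Big(\eta\tau^2\sum_t\|a_t\|^2-\frac\mu8D\Big).$$

By (10), the last bracket is at most $4\eta V$, whether $M=\sqrt T$ or $M=L$. Since $V\Lambda\ge\log2$, the regret is $\mathcal O(\sqrt{dV\Lambda})$.

**The standard rate.** Drop $H_\eta$ and set $\kappa=\nu=0$. In deriving (11), replace (8) with

$$\langle a_t,y_t-x_t\rangle\ge-\tfrac\mu8\|y_t-x_t\|^2-\tfrac2\mu\|a_t\|^2 .$$

The regret is then at most $5+\frac\mu2+\frac2\mu\sum_t\|a_t\|^2-\frac\mu{16}D$. With $\mu=\sqrt V+8M$, (10) recovers the known bound $\mathcal O(\sqrt V+M)$.

This completes the upper bound in (a), because $dV\log(1+M^2/(dV))\ge M^2\log2$ when $M^2\le dV$. For (b), use the better of this learner and Algorithm 1. □

## 5 Hard Instances

Throughout this section, $\mathcal X_0$ is the unit ball and $\boldsymbol g\equiv-1$. The learner is deterministic, so each construction produces a fixed loss sequence for that learner.

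The term $\sqrt V$ is classical. For $t\le\lfloor V\rfloor$, let $f_t$ be half the first coordinate times an independent random sign, and let $f_t=0$ afterwards. Then $V_T\le V$. By Khintchine's inequality, some choice of signs forces regret $\Omega(\sqrt V)$.

### Any Fixed Number of Queries

We adapt the resisting oracle and chain construction of [Nemirovski and Yudin, 1983; Nesterov, 2004]. The new step is to discard the old chain after every decision, retaining only its gradient at the played point. The variation (1) does not register this replacement.

**Lemma 3.** *Let $q\ge2$, $K=q-1$, $1\le N\le T$ and $d\ge4NK$. For every $q$-query learner, there are losses satisfying Assumption 2 with $L=20\sqrt{NK^3}$ such that $V_T=1$, $e_t=0$ for all $t\ge2$, and*
$$\mathcal R(T)\ge\sqrt N/(20K^{3/2}).$$

*Proof.* Let $r=1/(10\sqrt{NK^3})$. We will choose orthonormal vectors $v_0$ and $v_{t,k}$, for $t\le N$ and $k\le K$. The comparator is

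$$u=rv_0+r\sum_{t,k}(8k+1)v_{t,k},\qquad\|u\|^2\le r^2(1+81NK^3)\le1 .$$

We maintain a vector $c_t$ in the span of $v_0$ and the $v_{s,k}$ with $s<t$, such that

$$\|c_t\|\le1,\qquad\langle c_t,x_t-u\rangle\ge r. \tag{12}$$

In particular, $\langle c_t,u\rangle$ does not depend on vectors chosen later. To start, take $v_0\perp x_1$ and $c_1=-v_0$.

*The loss.* In round $t\le N$, define affine functions $w=(w_0,\dots,w_K)$ by

$$w_0(x)=\langle c_t,x-u\rangle,\qquad w_1(x)=\tfrac12\big(r-w_0(x)-\langle v_{t,1},x\rangle\big),$$

$$w_k(x)=\tfrac12\langle v_{t,k-1}-v_{t,k},x\rangle\quad(2\le k\le K).$$

Set

$$f_t(x)=\max_{p\ge0,\ \|p\|\le1}\Big\{\langle p,w(x)\rangle-\frac r2\|p\|^2\Big\}\ge0 .$$

The maximizer is the projection of $w(x)/r$ onto the feasible set for $p$, namely $p=w(x)_+/\max\{r,\|w(x)_+\|\}$. With $p_{K+1}=0$,

$$\nabla f_t(x)=\big(p_0-\tfrac12p_1\big)c_t-\tfrac12\sum_{k=1}^K(p_k-p_{k+1})v_{t,k}.$$

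Since $(y-z)^2\le y^2+z^2$ for $y,z\ge0$, this has norm at most $\|p\|\le1$. The linear part of $w$ has squared operator norm at most 2, so $\nabla f_t$ is $(2/r)$-Lipschitz.

*The oracle.* Let $y_1,\dots,y_{K-1}$ be the additional query points after round $t$, and let $y_K=x_{t+1}$. Any missing point is taken to be 0. On seeing $y_k$, choose $v_{t,k}$ orthogonal to $x_t,y_1,\dots,y_k$ and to all previously chosen vectors. These are at most $NK+K+1<d$ conditions.

For $j>k$ we then have $w_j(y_k)=0$, so the answer at $y_k$ involves only vectors already chosen. Earlier losses are already fully determined. Hence all answers are consistent with the final sequence.

At $x_t$, (12) gives $p=(1,0,\dots,0)$. Thus $\nabla f_t(x_t)=c_t$ and $f_t(x_t)=w_0(x_t)-r/2\ge r/2$. At $u$, we have $w_0=0$ and $w_k=-4r$ for $k\ge1$, so $f_t(u)=0$.

*The invariant.* Put $c_{t+1}=\nabla f_t(x_{t+1})$. Evaluate $w$ and $p$ at $x_{t+1}$, and let $W=\|w_+\|$. Then

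$$\langle c_{t+1},x_{t+1}-u\rangle=\langle p,w-w(u)\rangle=\langle p,w\rangle+4r\sum_{k\ge1}p_k .$$

If $W\ge r$, the first term equals $W\ge r$. Otherwise $p=w_+/r$. Since $v_{t,K}\perp x_{t+1}$, the chain telescopes to $\sum_{k\ge1}w_k=(r-w_0)/2\ge(r-W)/2$. The displayed quantity is then at least

$$W^2/r+2(r-W)=r+(r-W)^2/r\ge r .$$

So (12) persists. Finally, set $f_t=f_N$ for $t>N$. Then $e_t=0$ for all $t\ge2$, and the regret against $u$ is at least $Nr/2$. □

For Theorem 1(b), take $N=\lfloor\min\{T,\,d/(4K),\,L^2/(400K^3)\}\rfloor$. If $N=0$, then $\min\{M,\sqrt d\}$ is bounded in terms of $q$, and the $\sqrt V$ bound suffices.

**Remark 1.** *Changing the loss away from the played points is essential. For a fixed loss, a 3-query learner can play projected gradient descent for $t_0=\lceil L^{2/3}\rceil$ rounds while running Nesterov's method with its extra query. It then plays the iterates of that method. Its regret is $\mathcal O(\sqrt{t_0}+\sum_{t>t_0}L/t^2)=\mathcal O(1+L^{1/3})$.*

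### One Query

A 1-query learner never sees $\nabla f_{t-1}(x_t)$, so this gradient can be chosen after the comparator is known. We first force large linearized regret with an adversary that follows its own gradient descent, in the spirit of [Abernethy *et al.*, 2008]. We then join consecutive gradients by convex losses, using four spare coordinates to keep the comparator's loss unchanged.

**Lemma 4.** *Let $n,B\ge1$ and $K\ge2$ be integers with $d\ge n+4$ and $K^2\sqrt{nB}\le M$. For every 1-query learner, there are losses satisfying Assumption 2 with $V_T\le B$ and*
$$\mathcal R(T)\ge\tfrac1{500}\sqrt{nB\log K}.$$

*Proof.* We describe 25 times the actual losses. The learner receives every answer divided by 25.

*Step 1: the gradients.* Let $\eta=5\sqrt{n\log K/B}$ and $\theta_1=0$. Each of the first $n$ coordinates has a weight $\omega_i$, initially $B$. It is *active* while $\omega_i<KB$.

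In round $t$, the candidates are the two signed coordinate vectors of each active coordinate, together with $c_{t-1}$ if $t>1$. Choose a candidate $c_t$ maximizing $\langle c,x_t-\theta_t\rangle$, and report value 0 and gradient $c_t$. Let $i$ be its coordinate. If $i$ is active, increase $\omega_i$ by one and put $t$ in a set $\mathcal I$. In either case, set

$$\gamma_t=1/(\eta\omega_i),\qquad\theta_{t+1}=\theta_t-\gamma_tc_t .$$

Define

$$W_t(z)=B\|z\|^2+\sum_{s\in\mathcal I,\,s\le t}\langle c_s,\theta_s-z\rangle^2 .$$

Stop after the first round $N$ in which $W_N(\theta_{N+1})\ge B/16$, or no active coordinate remains, or $N=nBK^2$. Note that $N\le M^2\le T$. Write

$$\bar u=\theta_{N+1},\qquad W=W_N(\bar u),\qquad r_t=\langle c_t,\theta_t-\bar u\rangle .$$

We have $W_N(\theta_N)=W_{N-1}(\theta_N)<B/16$. By the triangle inequality, the last step changes $\sqrt{W_N(\cdot)}$ by at most $\gamma_N\sqrt{\omega_i}\le1/(\eta\sqrt B)\le1/4$. Hence $W\le B/4$ and $\|\bar u\|\le1/2$.

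*Step 2: the linearized regret.* Consider $\sum_i\omega_i(\theta_i-\bar u_i)^2$, evaluated at the current weights and current $\theta$. It starts at $B\|\bar u\|^2$ and ends at 0. In round $t$ it changes by $\mathbf 1\{t\in\mathcal I\}r_t^2-2r_t/\eta+\gamma_t/\eta$. Therefore

$$\sum_{t\le N}r_t=\frac\eta2W+\frac12\sum_{t\le N}\gamma_t .$$

The three stopping conditions give, respectively,

$$W\ge\frac B{16},\qquad\sum_t\gamma_t\ge\frac n\eta\sum_{j=B+1}^{KB}\frac1j\ge\frac{n\log K}{2\eta},\qquad\sum_t\gamma_t\ge\frac{nK}\eta .$$

Some coordinate is active at the start of every round, so $\langle c_t,x_t-\theta_t\rangle\ge0$. In all three cases,

$$\sum_{t\le N}\langle c_t,x_t-\bar u\rangle\ge\sum_{t\le N}r_t\ge\tfrac1{20}\sqrt{nB\log K}. \tag{13}$$

*Step 3: separating consecutive decisions.* Call $t<N$ a *change* if $c_{t+1}\ne c_t$. For a change, put $\alpha_t(x)=\langle c_{t+1}-c_t,x-\theta_t\rangle$. The coordinate of $c_{t+1}$ is active in round $t+1$. Thus $t+1\in\mathcal I$, and both vectors are candidates in both rounds. It follows that

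$$\alpha_t(x_t)\le0,\qquad\alpha_t(x_{t+1})\ge\gamma_t\big(1-\langle c_t,c_{t+1}\rangle\big)\ge\gamma_t. \tag{14}$$

The value $\alpha_t(\bar u)$ is $2r_t$ if $c_{t+1}=-c_t$, and $r_t-r_{t+1}$ otherwise. So $\alpha_t(\bar u)^2\le4r_t^2+2r_{t+1}^2$.

Let $t'$ be the last element of $\mathcal I$ not exceeding $t$. Then $c_{t'}=\dots=c_t$, so distinct changes give distinct $t'$. If $t'<t$, the coordinate of $c_t$ is inactive and is never used again. In that case $0<r_t=\gamma_t\le r_{t'}$. Hence always $r_t^2\le r_{t'}^2$, and

$$\sum_{\text{changes}}\alpha_t(\bar u)^2\le6W\le3B/2. \tag{15}$$

*Step 4: the comparator.* Let $\pi$ be the projection onto coordinates $n+1,\dots,n+4$. For each change, fix a line in $\mathbb R^4$ through $\pi x_t$ and $\pi x_{t+1}$. Let $\rho_t$ be its distance from a point $\zeta$ drawn uniformly from the ball of radius $1/2$.

Comparing the volumes of a tube and of the ball gives

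$$\mathbb P(\rho_t\le y)\le\frac{4\pi y^3/3}{\pi^2/32}\le16y^3 .$$

Thus $\mathbb E\rho_t^{-2}\le4+\int_4^\infty16z^{-3/2}\,dz=20$. By (15), we can fix $\zeta$ so that all $\rho_t>0$ and the numbers $\beta_t=|\alpha_t(\bar u)|/\rho_t$ satisfy $\sum_t\beta_t^2\le30B$.

Let $u$ be $\bar u$ with $\zeta$ placed in the four spare coordinates. Then $\|u\|\le1$ and $\alpha_t(u)=\alpha_t(\bar u)$. For each change, there is an affine function $\chi_t$, depending only on $\pi x$, with

$$\chi_t(x_t)=\chi_t(x_{t+1})=0,\qquad\chi_t(u)=\alpha_t(u),\qquad\|\nabla\chi_t\|=\beta_t .$$

*Step 5: the losses.* For a change with $\beta_t\le1$, set

$$f_t(x)=\langle c_t,x-x_t\rangle+\max_{0\le p\le1}\Big\{p\big(\alpha_t(x)-\chi_t(x)\big)-\frac{\gamma_t}2p^2\Big\}.$$

For all other $t\le N$, set $f_t(x)=\langle c_t,x-x_t\rangle$. For $t>N$, set $f_t=0$.

By (14) and the choice of $\chi_t$, the maximizer is $p=0$ at both $x_t$ and $u$. So the reported answers are correct, and the regret against $u$ is the left side of (13).

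At $x_{t+1}$ the maximizer is $p=1$, so $\nabla f_t(x_{t+1})=c_{t+1}-\nabla\chi_t$ and $\|e_{t+1}\|=\beta_t$. A change with $\beta_t>1$ has $\|e_{t+1}\|\le2\le2\beta_t$. The only other contributions to the variation come from rounds 1 and $N+1$. Hence $V_T\le2+120B$.

All gradients have norm at most 2. They are Lipschitz with constant at most

$$\max_t5/\gamma_t\le5\eta KB\le25K^2\sqrt{nB}\le25L .$$

Dividing the losses by 25 proves the lemma. □

It remains to deduce the lower bound in Theorem 1(a). Note that $dV\log(1+M^2/(dV))\le M^2$, so the $\sqrt V$ bound suffices when $M^2<16V$. Otherwise apply Lemma 4 with

$$B=\lfloor V\rfloor,\qquad n=\min\Big\{d-4,\Big\lfloor\frac{M^2}{16V}\Big\rfloor\Big\},\qquad K=\Big\lfloor\Big(\frac{M^2}{nV}\Big)^{1/4}\Big\rfloor\ge2 .$$

If the second term attains the minimum, then $nB\ge M^2/64$ and the regret is $\Omega(M)$. Otherwise $n=d-4\ge d/5$, and $1+M^2/(dV)\le1+(K+1)^4\le K^7$. Both cases give the claimed bound, which completes the proof of Theorem 1. □

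## 6 Conclusion

We determined the minimax regret of deterministic first-order learners when gradient variation is measured at the played points. In high dimension, the smoothness cost hidden in the guarantee of Optimistic-COCO cannot be avoided with any fixed number of queries. In lower dimension, its two gradients suffice to replace that cost by $\sqrt d$. For $d\ge5$, removing the second gradient changes the minimax rate.

We leave open the rates for randomized learners, the one-query rate for $d\le4$, the optimality of the violation bound in Theorem 2, and efficient implementations of (4).
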